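# Cumulative Activation with Finitely Many Cascades: A Tight Approximation Exponent under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative activation model of Shan et al. describes customers who adopt a product only after repeated exposure. Its objective is the limit of infinitely many cascades, and that limit is extremely hard to approximate. We study the finite process behind it: the same $k$ seeds start $N$ independent cascades, and a node adopts once $r$ of them have reached it. For every fixed $r\ge2$, we give a randomized polynomial-time algorithm that approximates the maximum expected number of adopters within a factor of $O(k^{\gamma_r})$, where
$$\gamma_r=r(1-1/r)^r .$$
Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we show that the factor $k^{\gamma_r}/(\log k)^{8r}$ is impossible for every fixed $N\ge r$, even in time $T(k)\,n^{O(1)}$ on $n$-node networks. Under this hypothesis, the best ratio as a function of $k$ is therefore $\sqrt k$ for two exposures and $k^{8/9}$ for three, up to logarithmic factors. The algorithm applies more generally to the $\ell_r$-norm of any list of normalized monotone submodular functions, with ratio $17k^{(1-1/r)^r}$.

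## 1 Introduction

A single message from a friend rarely leads to a purchase. Shan, Chen, Li, Sun and Zhang [16] model this fact by *cumulative activation*. Many pieces of information spread from one seed set under the independent cascade (IC) model, and a user adopts if a large enough fraction of them reaches her. As the number of pieces grows, this fraction converges to her activation probability, so they place the threshold on that probability. They prove that the resulting influence maximization problem, IM-CA, is NP-hard to approximate within $n^{1-\varepsilon}$.

Now consider a company that releases ten advertisements, and a customer who buys after seeing three. This campaign is far from the limit. The hardness proof in [16] says nothing about it, because that proof separates probabilities that differ by an exponentially small amount. The classical theory [10] does not apply either, because requiring even two exposures destroys submodularity. We therefore ask how much each additional required exposure costs in approximability.

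We answer this question in terms of the budget $k$. If $r$ exposures are required, the ratio is $k^{\gamma_r}$ up to logarithmic factors, with the lower bound conditional on randomized Gap-ETH.

| $r$ | 1 | 2 | 3 | 4 | large |
|---|---|---|---|---|---|
| $\gamma_r$ | $0$ | $1/2$ | $8/9$ | $81/64$ | $\sim r/e$ |

The exponent does not depend on the number of cascades. It is at most half of $r-1$, the exponent that the direct greedy algorithm can suffer.

Our algorithm runs greedy on a tree of reweighted submodular objectives. At each level, the total weight is raised to the power $1-1/r$ and divided by about $k$. After $r$ levels, this recursion produces $\gamma_r$. Our reduction has to make all levels of the recursion tight at once. It does so by letting each seed know a secret alternating form along only one direction.

Our contributions are:

(a) a $17k^{(1-1/r)^r}$-approximation for the $\ell_r$-norm of normalized monotone submodular functions, for every fixed integer $r\ge2$ (Theorem 1);

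(b) a randomized $O(k^{\gamma_r})$-approximation for cumulative activation when each target needs at most $r$ exposures, with $r$ fixed (Theorem 2);

(c) a lower bound that matches (b) up to $(\log k)^{O(r)}$, under randomized Gap-ETH, on directed acyclic networks with three layers (Theorem 3).

The hard instances have $n$ much larger than $k$. We do not determine the best ratio as a function of $n$.

### 1.1 Related Work

Kempe et al. [10] obtain a ratio of about $e/(e-1)$ for one cascade. Sun et al. [17] study several rounds in which one exposure suffices, so their objective stays submodular. Barman et al. [1] find tight constants for coverage objectives with concave rewards, whereas our reward is convex near zero. Li et al. [12] and Becker et al. [2] consider users who need several different campaigns, each with its own seeds, and prove inapproximability results for their objectives. To our knowledge, no tight ratio was known for the process studied here for any $r\ge2$.

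The closest algorithm is the $\sqrt k$-approximation for sparse principal component analysis of Chan et al. [5]. For $r=2$ and additive functions, our algorithm uses their idea of optimizing against one column of a Gram matrix. Our reweighting also resembles Boyd's power method for $\ell_p$-norms [3].

The closest lower bounds are those of Dinur and Manurangsi [8] and Manurangsi [13]. They prove $k^{1-o(1)}$ hardness for 2-CSPs with $k$ variables and tight parameterized hardness for maximum coverage. We borrow their encoding of a formula by partial assignments on random subsets. We also adapt share conversion from Cramer et al. [6], a connectivity argument from Censor-Hillel et al. [4], and Talagrand's induction method [18]. These sources are indicated again where they are used.

*Paper organization.* Section 2 defines the problem and relates it to a norm. Section 3.1 presents the algorithm and Section 3.2 the hardness result. Section 4 lists open questions.

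## 2 Model and Problem Definitions

A network is a directed graph $G=(V,E)$ on $n$ nodes with a probability on each edge. In one IC cascade, each edge is live independently with its probability, and the active nodes are those reachable from the seed set $S$ along live edges. Let $P_u(S)$ be the probability that $u$ is active.

A set function is *normalized* if it vanishes on $\emptyset$. Each $P_u$ is normalized, monotone and submodular [10].

Run $N$ independent cascades from $S$, and let $X_u(S)$ count those that reach $u$. Following the frequency-based definition in [16, Section 2.1], a node with threshold $\tau_u\in(0,1]$ adopts if $X_u(S)\ge\tau_uN$. It thus needs $r_u=\lceil\tau_uN\rceil$ exposures. For a target set $U$, the expected number of adopters is
$$\rho^N_U(S)=\sum_{u\in U}\Pr\big(X_u(S)\ge r_u\big).$$

**Definition 1 (IM-CA with $r$ exposures).** An instance of IM-CA$_r$ consists of a network, a nonempty target set $U$, a number $N$ in unary, requirements $1\le r_u\le\min\{r,N\}$ for $u\in U$, and a budget $1\le k\le n$. The task is to maximize $\rho^N_U(S)$ subject to $|S|\le k$.

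Throughout, $r\ge2$ is a fixed integer, $\theta=1-1/r$, and $\gamma_r=r\theta^r$. Logarithms are to base 2.

### 2.1 Relation to a Norm of Submodular Functions

**Lemma 1.** *Let $1\le j\le N$, $x\in[0,1]$ and $g=\min\{1,Nx/j\}$. Then*
$$(g/3)^j\le\Pr(\mathrm{Bin}(N,x)\ge j)\le(eg)^j .$$

*Proof.* The probability is at most $1$ and at most $\binom Njx^j\le(eNx/j)^j$. For the lower bound, form $j$ disjoint groups of $\lfloor N/j\rfloor\ge N/(2j)$ trials. Each group independently contains a success with probability at least $1-e^{-g/2}\ge g/3$. ∎

The function $g_u(S)=\min\{1,NP_u(S)/r\}$ is normalized, monotone and submodular. If every target needs $r$ exposures, then $\rho_U^N(S)$ is within a constant factor of $\|g(S)\|_r^r$, where $g(S)=(g_u(S))_{u\in U}$.

## 3 Algorithms and Hardness Results

For a set function $\Phi$, let $\mathrm{Greedy}(\Phi)$ start from $\emptyset$ and add, $k$ times, a new node with the largest increment of $\Phi$. Applying it directly to our objective can be very poor.

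**Example 1.** Let $N=r_u=r$ and $U=V$, and give every edge probability $1/k$. Take $k$ nodes that each have $2k^r$ private out-neighbors, and $k$ other nodes that share $k^r$ out-neighbors. A node of the first kind has increment $3$. A node of the second kind has increment $2$ until one of them is chosen. Greedy therefore takes the first kind and obtains $3k$, while the second kind yields at least $(k/2)^r$. The loss is $\Omega(k^{r-1})$.

### 3.1 The Reweighted Greedy Algorithm

Let $g=(g_u)_{u\in U}$ be any list of normalized monotone submodular functions on $V$. Products and powers of vectors are taken coordinatewise.

**Algorithm 1: Reweighted greedy**

1. Set $S_0=\mathrm{Greedy}(\|g(\cdot)\|_r^r)$, and define $\bar g(S)=g(S\cup S_0)-g(S_0)$.
2. For each $v\in V$, set $z_{(v)}=\bar g(\{v\})^r$.
3. For $i=1,\dots,r-1$ and each tuple $\mathbf v\in V^i$:
   - Let $w_{\mathbf v}$ be $z_{\mathbf v}^{\theta}$, with each positive entry rounded down to an integer power of 2.
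   - Set $T_{\mathbf v}=\mathrm{Greedy}(\langle w_{\mathbf v},\bar g(\cdot)\rangle)$.
   - For each $v\in V$, set
   $$h_{\mathbf v,v}=\bar g(T_{\mathbf v}\cup\{v\})-\bar g(T_{\mathbf v})+\tfrac1k\bar g(T_{\mathbf v}),\qquad z_{(\mathbf v,v)}=w_{\mathbf v}\,h_{\mathbf v,v}.$$
4. Among $S_0$ and all the $T_{\mathbf v}$, return the set with the largest $\|g(\cdot)\|_r$.

The rounding only serves to keep the arithmetic rational. Each $\bar g_u$ is normalized, monotone and submodular, and $\bar g_u\le g_u$.

If the returned value is zero, then all singletons have value zero and $g\equiv0$. Otherwise, for the analysis, we scale all vectors so that the returned set has $\|g\|_r=1$. We bound the vectors $z_{\mathbf v}$ with $\mathbf v\in V^r$ from above and from below.

**Lemma 2.** *Every $\mathbf v\in V^r$ satisfies $\|z_{\mathbf v}\|_1\le2^rk^{\gamma_r-r}$.*

*Proof.* By submodularity and $(x+y)^r-x^r\ge y^r$, each of the $k$ steps that build $S_0$ gains at least $\|\bar g(\{v\})\|_r^r$, for every $v$. Hence $\|z_{(v)}\|_1\le1/k$.

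Now fix a tuple of length less than $r$ and drop it from the subscripts. Each greedy step that builds $T$ gains at least $\langle w,\bar g(T\cup\{v\})-\bar g(T)\rangle$. This quantity is therefore at most $\langle w,\bar g(T)\rangle/k$. Hölder's inequality gives
$$\|w\,h_v\|_1\le\frac2k\langle z^\theta,\bar g(T)\rangle\le\frac2k\|z\|_1^\theta\,\|\bar g(T)\|_r\le\frac2k\|z\|_1^\theta .$$
By induction, a tuple of length $r$ has $\|z\|_1\le(2/k)^{1+\theta+\dots+\theta^{r-1}}$. This exponent equals $r-\gamma_r$. ∎

**Lemma 3.** *If $|S^*|=k$, then every $u\in U$ satisfies*
$$\sum_{\mathbf v\in(S^*)^r}z_{\mathbf v}(u)\ge\big(\bar g_u(S^*)/8\big)^r .$$

*Proof.* Put $D=\bar g_u(S^*)$ and assume $D>0$. For $v\in S^*$, put $x_v=\bar g_u(\{v\})$, so that $\sum_vx_v\ge D$. Let $b>0$ be the largest of the values $x_v$ for which $\sum_{v:x_v\ge b}x_v\ge D/2$. Then $kb\ge D/2$, and for every $\beta\ge1$,
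$$\sum_{v\in S^*}x_v^{\beta}\ge b^{\beta-1}D/2. \tag{1}$$

The values exceeding $b$ sum to less than $D/2$. So $S'=\{v\in S^*:x_v\le b\}$ has $\bar g_u(S')\ge D/2$. For any $T=T_{\mathbf v}$, the increments of the nodes of $S'$ over $T$ are each at most $b$, and they sum to at least $D/2-\bar g_u(T)$. Therefore
$$\sum_{v\in S^*}\min\{h_{\mathbf v,v}(u),2b\}\ \ge\ \max\{0,D/2-\bar g_u(T)\}+\min\{\bar g_u(T),kb\}\ \ge\ D/2 .$$
For $0<\beta\le1$ we have $h^\beta\ge(2b)^{\beta-1}\min\{h,2b\}$. Hence, for every prefix $\mathbf v$,
$$\sum_{v\in S^*}h_{\mathbf v,v}(u)^\beta\ge b^{\beta-1}D/4. \tag{2}$$

Unrolling the recursion, with a loss of at most $2^r$ from rounding, gives
$$z_{(v_1,\dots,v_r)}(u)\ge2^{-r}x_{v_1}^{\beta_1}\prod_{i=2}^rh_{(v_1,\dots,v_{i-1}),v_i}(u)^{\beta_i}.$$
Here $\beta_1=r\theta^{r-1}\ge1$, and $\beta_i=\theta^{r-i}\le1$ for $i\ge2$. Sum over $v_r,\dots,v_2$ using (2), and then over $v_1$ using (1). Since $\sum_i\beta_i=r$, the powers of $b$ cancel. The sum is at least $2^{-r}(D/4)^r$. ∎

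**Theorem 1.** *For normalized monotone submodular functions $g_u$ and an integer $r\ge2$, Algorithm 1 makes $O(n^{r-1})$ greedy runs and returns a set $S$ of size $k$ with*
$$\max_{|S^*|\le k}\|g(S^*)\|_r\le17\,k^{(1-1/r)^r}\|g(S)\|_r .$$

*Proof.* By monotonicity, we may take $|S^*|=k$. Summing Lemma 3 over $u$ and applying Lemma 2 gives
$$8^{-r}\|\bar g(S^*)\|_r^r\le k^r\cdot2^rk^{\gamma_r-r}.$$
Thus $\|g(S^*)\|_r\le\|g(S_0)\|_r+\|\bar g(S^*)\|_r\le1+16k^{\theta^r}$. ∎

To apply this to networks, we estimate the activation probabilities by sampling.

**Theorem 2.** *For every fixed $r\ge2$, a randomized polynomial-time algorithm approximates IM-CA$_r$ within $2r(102e)^r\,k^{\gamma_r}$, with probability at least $1-1/n$.*

*Proof.* Put $\xi=1/(36kn)$ and sample $O(k^3n^2N^2\log n)$ live-edge graphs. Let $\hat P_u(S)$ be the fraction of them in which $S$ reaches $u$. Each $\hat P_u$ is normalized, monotone and submodular. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ we have $|\hat P_u(S)-P_u(S)|\le\xi/N$ for all $u$ and all $|S|\le k$. Assume this event.

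For each nonempty class $U_j=\{u\in U:r_u=j\}$, put $g_u=\min\{1,NP_u/j\}$, and define $\hat g_u$ from $\hat P_u$ in the same way. Run Algorithm 1 on $\hat g$ with exponent $j$ to obtain $S_j$. For $j=1$, use ordinary greedy, whose ratio is $e/(e-1)$ [15].

Let $M$ be the maximum of $\|g(S)\|_j$ over $|S|\le k$. Seeding a node of $U_j$ shows that $M\ge1$. With $\kappa=k^{(1-1/j)^j}\le k$,
$$M\le17\kappa\big(\|g(S_j)\|_j+n\xi\big)+n\xi\le17\kappa\|g(S_j)\|_j+\tfrac12 .$$
Hence $M\le34\kappa\|g(S_j)\|_j$. By Lemma 1, $S_j$ approximates the optimum of $\rho^N_{U_j}$ within $(102e)^jk^{\gamma_j}$. Some class carries a $1/r$ fraction of the overall optimum, and $\gamma_j\le\gamma_r$.

Among the sets $S_j$ and one singleton from $U$, return the set with the largest estimated objective. A binomial tail is $N$-Lipschitz in the success probability, so these estimates have error at most $n\xi\le1/36$. The best of the sets has value at least 1. This last choice therefore loses at most a factor of 2. ∎

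### 3.2 Hardness of IM-CA$_r$

We use the following standard hypothesis [7, 14], in its bounded-occurrence and randomized form [8, 13].

**Randomized Gap-ETH.** There are constants $\delta,\varepsilon,\Delta>0$ for which no randomized algorithm with error at most $1/3$ solves the following problem in time $O(2^{\delta m})$. The input is a 3-CNF formula with $m$ clauses, in which each variable occurs at most $\Delta$ times. The task is to distinguish satisfiable formulas (YES) from those in which every assignment satisfies fewer than $(1-\varepsilon)m$ clauses (NO).

**Theorem 3.** *Assume randomized Gap-ETH, and fix $N\ge r\ge2$. For any function $T$, no randomized algorithm running in time $T(k)n^{O(1)}$ approximates IM-CA$_r$ within $k^{\gamma_r}/(\log k)^{8r}$ for all sufficiently large $k$. This holds even for acyclic networks with three layers, $U=V$, and $r_u=r$ for all nodes.*

We fix a constant $\alpha\in(0,1)$, to be chosen at the end. Next we take $k=2^L$, where $L$ is a sufficiently large multiple of $r^r$. Finally we let $m$ grow. The letter $C$ denotes constants depending only on $r$ and $\alpha$. Put
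$$a=\theta^{r-1},\qquad p=k^{-a},\qquad d=pk,\qquad\text{so that}\quad p^{r-1}=k^{-\gamma_r}.$$
We write $\mu_\eta$ for the law of a random subset that contains each element independently with probability $\eta$.

The idea is as follows. A seed holds a partial assignment. A random test involves each seed with probability $p$, and it rewards the participants for naming a common element of a group. Even in a NO instance, many seeds can agree with a few chosen ones. A test involves $i$ of the chosen ones with probability about $p^i$, so we need a test in which this event raises the reward by at most about $p^{-i}$.

#### 3.2.1 A random subgroup

Given a finite abelian group $\Gamma$, a random subgroup $H$ and a fixed subgroup $W$, define
$$\psi_W(f)=\Pr(f+w\in H),$$
where $w$ is uniform in $W$ and independent of $H$.

**Lemma 4.** *There are a finite abelian group $\Gamma$ and a random subgroup $H$ with the following properties.*

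*(a) $\mathbb E|H|\le C(dp)^{r-1}$.*

*(b) If $0\le i\le r-1$ and $W$ is an intersection of $i$ possible values of $H$, then $\sum_{f\in\Gamma}\psi_W(f)^r\le Cp^{\,r-1-i}$. Here the empty intersection is $\Gamma$. The bound for $i=r-1$ also holds for $W=\{0\}$.*

*Proof.* We first analyze one component. Let $2\le t\le r$, and let $\Lambda$ be the space of alternating bilinear forms on $\mathbb F_q^t$. For a subspace $Z$, put $\Lambda_Z=\{f\in\Lambda:f(Z,\cdot)=0\}$. This space has $q^{\binom{t-\dim Z}2}$ elements. Let $H=\Lambda_{\langle\lambda\rangle}$ for a uniform vector $\lambda\in\mathbb F_q^t$. Then $\mathbb E|H|\le2q^{\binom{t-1}2}$.

An intersection of $i$ values of $H$ is $\Lambda_Z$ for some $Z$ of dimension at most $i$. If $W'\subseteq W$, then $\psi_W$ is an average of translates of $\psi_{W'}$, so $\|\psi_W\|_r\le\|\psi_{W'}\|_r$. Also, $\Lambda_Z=\{0\}$ when $\dim Z\ge t-1$. We may therefore assume that $W=\Lambda_Z$ with $\dim Z=z=\min\{i,t-1\}$. Put $b=t-z$.

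Fix $f$, and let $j$ be the rank of the map $\zeta\mapsto f(\zeta,\cdot)$ on $Z$. The event $f+w\in H$ means that $(f+w)(\lambda,\cdot)=0$. There are two cases.

- If $\lambda\notin Z$, the event requires $f(\lambda,Z)=0$, which has probability $q^{-j}$. Given such a $\lambda$, the functional $w(\lambda,\cdot)$ is uniform on a space of dimension $b-1$.
- If $\lambda\in Z$, the event requires $\lambda$ to lie in the kernel of the map. This has probability $q^{-j-b}$.

Hence $\psi_W(f)\le2q^{-j-(b-1)}$.

There are at most $4q^{j(z-j)}$ possible kernels, and $q^{\binom{b+j}2}$ forms vanish on each. So at most $4q^{\binom b2+jt}$ forms have rank $j$. Since $t\le r$, summing over $j$ gives
$$\sum_f\psi_W(f)^r\le C\,q^{\binom b2-r(b-1)},\qquad b=\max\{t-i,1\}. \tag{3}$$

Now take the product of independent components for $t=2,\dots,r$. Component $t$ has field size $q=k^{c_t}$, where
$$c_t=\theta^{t-2}/r^2\quad(t<r),\qquad c_r=\theta^{r-2}/r .$$
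These field sizes are powers of 2, because $r^r$ divides $L$. For $0\le j\le r-2$ we have $\sum_{t\ge j+2}c_t=\theta^j/r$. Writing $x_+=\max\{x,0\}$ and summing this identity twice, we obtain, for $0\le i\le r-1$,
$$\sum_tc_t(t-i-1)_+=\sum_{j=i}^{r-2}\frac{\theta^j}r=\theta^i-a,$$
$$\sigma_i:=\sum_tc_t\binom{(t-i)_+}2=\sum_{j=i}^{r-2}(\theta^j-a)=r(\theta^i-a)-(r-1-i)a .$$

The product of the bounds (3) is therefore $Ck^{\sigma_i-r(\theta^i-a)}=Cp^{r-1-i}$. When $i=r-1$, the subgroup analyzed in every component is $\{0\}$. This proves (b). Finally, $\sigma_1=(r-1)(1-2a)$ and $dp=k^{1-2a}$, which proves (a). ∎

#### 3.2.2 Candidates and tests

Associate exactly three variables with each clause, adding private dummy variables if necessary. There are at most $3m$ variables. Call the elements of $[k]$ *positions*. Give each variable $x$ an independent *pattern* $B(x)\subseteq[k]$ with law $\mu_\alpha$. For $K\subseteq[k]$, let
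$$A_K=\{x:K\subseteq B(x)\},\qquad A_s=A_{\{s\}}.$$

With probability tending to 1 as $m\to\infty$, the following hold.

- **(P1)** Every $|A_s|$ is at most $\ell=\lceil4\alpha m\rceil$.
- **(P2)** The empirical distribution of the clauses' triples of patterns is within total variation distance $\varepsilon/2$ of $\mu_\alpha^{\otimes3}$.

Both follow from Chebyshev's inequality, since $k$ is fixed and each clause shares variables with at most $3\Delta$ others. We assume both from now on.

A *candidate* is a pair $v=(s,y)$. Here $s$ is a position, and $y$ is an assignment to $A_s$ that satisfies every clause whose three variables lie in $A_s$. We write restrictions of $y$ as strings in a fixed variable order, padded with zeros to length $\ell$.

A *test* $\omega$ consists of the following random objects.

- A set $\pi\subseteq[k]$ with law $\mu_p$.
- Independent copies $H_1,\dots,H_k$ of the subgroup in Lemma 4. Put $W_I=\bigcap_{s\in I}H_s$.
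- A fingerprint $\chi:\{0,1\}^\ell\to\{0,1\}^{rL}$, which multiplies by a uniform element of $\mathbb F_{2^\ell}$ and keeps $rL$ bits. Two distinct strings collide with probability $k^{-r}$.
- For each $I\subseteq[k]$, a uniformly random function $\phi_I:\{0,1\}^{rL}\to W_I$.

The first three objects are independent. Given them, the functions $\phi_I$ are independent. A test can be generated from $\ell+O_k(1)$ fair bits. We let $\Omega$ be the set of these bit strings.

For a candidate $v=(s,y)$ with $s\in\pi$, define
$$F_\omega(v)=\sum_{I\subseteq\pi\setminus\{s\}}\phi_I\big(\chi(y|_{A_{\pi\setminus I}})\big).$$
This is well defined because $A_{\pi\setminus I}\subseteq A_s$. The formula adapts the conversion of replicated secret shares in [6].

We say that $v$ *hits* $(\omega,f)\in\Omega\times\Gamma$ if $s\in\pi$ and $f\in F_\omega(v)+H_s$. For a set $S$ of candidates, let $Y_{\omega,f}(S)$ be the number of distinct positions of members of $S$ that hit $(\omega,f)$. Define
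$$\mathrm{val}(S)=\mathbb E_\omega\sum_{f\in\Gamma}Y_{\omega,f}(S)^r .$$

**Lemma 5.** *In a YES instance, some set of $k$ candidates has $\mathrm{val}(S)\ge d^r$.*

*Proof.* Take a satisfying assignment $y$ and the candidates $v_s=(s,y|_{A_s})$. Given $\omega$, put
$$f=\sum_{I\subsetneq\pi}\phi_I\big(\chi(y|_{A_{\pi\setminus I}})\big).$$
For $s\in\pi$, the difference $f-F_\omega(v_s)$ consists of terms with $s\in I$, and these lie in $H_s$. So $Y_{\omega,f}=|\pi|$, and $\mathrm{val}(S)\ge\mathbb E|\pi|^r\ge d^r$. ∎

#### 3.2.3 NO instances

For candidates $v=(s,y)$ and $v'=(s',y')$ with $s\ne s'$, define
$$\mathcal D(v,v')=\{K\subseteq[k]:\ y\text{ and }y'\text{ differ somewhere on }A_{K\cup\{s,s'\}}\}.$$
This family is closed under taking subsets. Call the pair *close* if $\mu_\alpha(\mathcal D(v,v'))<k^{-3}$. Candidates at the same position are never called close.

**Lemma 6.** *In a NO instance, every set of at most $k$ candidates can be partitioned into at most $2L^7$ classes, none of which contains a close pair.*

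*Proof.* Consider the graph of close pairs. We claim that every nonempty subgraph has a vertex whose neighbors occupy fewer than $L^6$ positions.

The claim gives the lemma by a standard sampling argument (compare [11]). Order the vertices so that the later neighbors of each vertex occupy fewer than $L^6$ positions. Mark each position independently with probability $L^{-6}$. Select the vertices whose own position is marked and whose later neighbors all have unmarked positions. The selected set is independent, and it contains each vertex with probability at least $1/(eL^6)$. With positive probability, $2L^7$ repetitions cover all vertices.

Suppose that the claim fails for some subgraph. We will construct an assignment that satisfies a $1-\varepsilon$ fraction of the clauses.

*Step 1: a well-connected subgraph.* Whenever deleting the vertices of at most $L^4$ positions leaves two or more components, do so and keep a smallest component. Each such step at least halves the number of vertices, so there are at most $L$ steps. In the final graph $\mathcal G$, every vertex has neighbors in at least $L^6-L^5\ge L^5$ positions. Moreover, $\mathcal G$ stays connected after the deletion of any set of at most $L^4$ positions.

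*Step 2: sampling positions preserves connectivity.* Let $\mathcal G[K]$ be the subgraph induced by the vertices with positions in $K$. We show that for $K\sim\mu_\alpha$ it is connected with probability $1-o(1)$ as $k\to\infty$. The argument adapts the layering method of [4].

Couple $K$ to contain independent sets $K_0,\dots,K_L$ of density $\alpha'=\alpha/(L+1)$. Except with probability $ke^{-\alpha'L^5}$, every vertex of $\mathcal G$ has a neighbor in $\mathcal G[K_0]$. Assume this.

Let $K'=K_0\cup\dots\cup K_t$ with $t<L$, and suppose that $\mathcal G[K']$ is disconnected. Fix one of its components. A *connector* is a path from this component to another one, with one or two interior vertices whose positions are outside $K'$.

Deleting at most $L^4$ positions outside $K'$ always leaves a connector. Indeed, the remaining graph is connected, so take a shortest path in it from the fixed component to another one. If this path had three or more interior vertices, the second would have a neighbor in $\mathcal G[K_0]$, and this would give a shorter path.

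We can therefore find $L^4/2$ connectors whose interiors use pairwise disjoint sets of positions. Except with probability $e^{-\alpha'^2L^4/2}$, the set $K_{t+1}$ contains all interior positions of one of them. New vertices attach to old components, so the number of components at least halves if this happens for every component. After $L$ rounds the graph is connected, and adding the rest of $K$ keeps it connected. The total failure probability is at most
$$ke^{-\alpha'L^5}+kLe^{-\alpha'^2L^4/2}=o(1).$$

*Step 3: decoding.* Call $K$ *good* if $\mathcal G[K]$ is nonempty and connected, and $K\notin\mathcal D(v,v')$ for every edge $vv'$ of $\mathcal G$. There are at most $k^2$ edges, so good sets have $\mu_\alpha$-measure $1-o(1)$.

Suppose that $B(x)$ is good. The vertices of $\mathcal G$ that assign a value to $x$ are exactly those of $\mathcal G[B(x)]$. If two adjacent ones disagreed on $x$, then $B(x)$ would belong to their family $\mathcal D$. So they all agree, and we give $x$ this common value. Assign the other variables arbitrarily.

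A clause is satisfied if its three patterns are good and their intersection contains a position occupied by $\mathcal G$. Since $\mathcal G$ occupies at least $L^5$ positions, this event has probability $1-o(1)$ under $\mu_\alpha^{\otimes3}$. By (P2), for large $k$, at least a $1-\varepsilon$ fraction of the clauses is satisfied. This is a contradiction. ∎

The next lemma is a one-sided concentration inequality in the style of Talagrand [18]. We include its proof.

**Lemma 7.** *Let $\mathcal D$ be a nonempty family of subsets of a finite set, closed under taking subsets. Put $\mathrm{dist}(\pi)=\min\{|R|:R\subseteq\pi,\ \pi\setminus R\in\mathcal D\}$. For $0<p\le\eta<1$,*
$$\mathbb E_{\pi\sim\mu_p}(\eta/p)^{\mathrm{dist}(\pi)}\le1/\mu_\eta(\mathcal D).$$

*Proof.* We use induction on the size of the ground set, the empty case being trivial. Fix an element $x$. Let $m_0$ and $m_1$ be the $\mu_\eta$-measures of the sections of $\mathcal D$ without and with $x$. Put $t=m_1/m_0\le1$ and $\lambda=\eta/p$.

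If $x\notin\pi$, we use the first section. If $x\in\pi$, we may either keep $x$ and use the second section, or remove $x$ at cost one and use the first. By induction, the expectation is at most
$$\frac{1-p+p\min\{1/t,\lambda\}}{m_0}\le\frac{1+\eta(1-t)}{m_0}\le\frac1{m_0(1-\eta(1-t))}=\frac1{\mu_\eta(\mathcal D)} .$$
The first inequality uses $\min\{1/t,\lambda\}-1\le\lambda(1-t)$, with $1/0=\infty$. ∎

Consider candidates $v_l=(s_l,y_l)$, for $l=1,\dots,r$, at distinct positions, and put $J=\{s_1,\dots,s_r\}$. Call the tuple *separated* if, for all $l\ne l'$, the family
$$\mathcal D_{ll'}=\{K\subseteq[k]\setminus J:\ K\cup J\in\mathcal D(v_l,v_{l'})\}$$
has $\mu_\alpha$-measure at least $k^{-5}$.

**Lemma 8.** *For a separated tuple, the expected number of $f\in\Gamma$ such that all $r$ candidates hit $(\omega,f)$ is at most $CL^{r-1}p^{2r-1}$.*

*Proof.* A common hit requires $J\subseteq\pi$, which has probability $p^r$. Condition on this event, and put $\mathcal D=\bigcap_{l<l'}\mathcal D_{ll'}$. Families closed under taking subsets are positively correlated under a product measure [9], so $\mu_\alpha(\mathcal D)\ge k^{-3r^2}$.

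Put $\eta=\alpha/L$, which exceeds $p$ for large $k$. A $\mu_\alpha$-random set can be coupled to contain $L$ independent $\mu_\eta$-random sets. Hence $\mu_\eta(\mathcal D)^L\ge\mu_\alpha(\mathcal D)$, and so $\mu_\eta(\mathcal D)\ge2^{-3r^2}$.

Let $R\subseteq\pi\setminus J$ be a smallest set with $\pi\setminus(J\cup R)\in\mathcal D$, chosen as a function of $\pi$. Put $i=\min\{|R|,r-1\}$. Lemma 7 gives
$$\mathbb E\,p^{-i}\le\eta^{-(r-1)}\,\mathbb E(\eta/p)^{|R|}\le CL^{r-1}. \tag{4}$$

Now fix $\pi$. The $r$ restrictions $y_l|_{A_{\pi\setminus R}}$ are pairwise distinct. Except with probability $r^2k^{-r}$, so are their fingerprints. Fix $\chi$ as well, and distinguish two cases.

- If the fingerprints are distinct and $|R|\le r-1$, put $W=W_R$, and let $w_l$ be the term of $F_\omega(v_l)$ with $I=R$.
- Otherwise, put $W=\{0\}$ and $w_l=0$.

Condition also on all the subgroups, and on all the functions $\phi_I$ other than $\phi_R$ in the first case (on all of them in the second). Then $F_\omega(v_l)=f_l+w_l$, where the $f_l$ are fixed and the $w_l$ are independent and uniform in $W$. The expected number of common hits is
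$$\Big|\bigcap_l(f_l+W+H_{s_l})\Big|\ \prod_l\frac{|H_{s_l}|}{|W+H_{s_l}|}.$$

An intersection of cosets is either empty or a coset of the intersection of the subgroups. So this expression is largest when all $f_l$ are zero. Since $R\cap J=\emptyset$, the subgroups $H_{s_l}$ are independent of each other and of $W$. Averaging the expression with all $f_l=0$ over these subgroups gives exactly $\sum_f\psi_W(f)^r$.

By Lemma 4(b), the expected number of common hits given $\pi$ is at most
$$Cp^{r-1-i}+Cr^2k^{-r}\le Cp^{r-1-i}.$$
Averaging with (4) and multiplying by $p^r$ completes the proof. ∎

**Lemma 9.** *In a NO instance, every set $S$ of at most $k$ candidates has*
$$\mathrm{val}(S)\le C_0L^{8r-1}d^rk^{-\gamma_r},$$
*where $C_0$ depends only on $r$ and $\alpha$.*

*Proof.* First suppose that $S$ has no close pair. Take $v,v'\in S$ at distinct positions $s,s'$. Call a set $J'\subseteq[k]\setminus\{s,s'\}$ of size $r-2$ *blocking* if
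$$\Pr_{K\sim\mu_\alpha}\big(K\cup J'\in\mathcal D(v,v')\big)<k^{-5}.$$
The empty set is not blocking. Take a maximal family of pairwise disjoint blocking sets, and let $t\le k$ be its size. According to whether $K$ contains one of them, we get
$$k^{-3}\le\mu_\alpha(\mathcal D(v,v'))\le e^{-\alpha^rt}+tk^{-5}.$$
Hence $t\le CL$. The union $Q(v,v')$ of the family has at most $CL$ positions and meets every blocking set. Consequently, a tuple at distinct positions is separated whenever none of its positions lies in $Q(v_l,v_{l'})$ for any two of its members.

Fix $(\omega,f)$, and choose one hitting candidate at each of the $Y=Y_{\omega,f}(S)$ hitting positions. Among the $Y^r$ ordered tuples of these candidates, at most $CLY^{r-1}$ repeat a position or meet one of their own sets $Q$. So either $Y\le2CL$, or at least half of the tuples are separated. In both cases,
$$Y^r\le CL^{r-1}Y+2\,\#\{\text{separated tuples in }S^r\text{ whose members all hit }(\omega,f)\}.$$

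Sum over $f$ and take expectations. Lemma 4(a) gives
$$\mathbb E\sum_fY_{\omega,f}(S)\le kp\,\mathbb E|H|\le Cd^rp^{r-1}.$$
Lemma 8 bounds the contribution of the at most $k^r$ separated tuples by $CL^{r-1}d^rp^{r-1}$. Therefore $\mathrm{val}(S)\le CL^{r-1}d^rp^{r-1}$.

For general $S$, apply this bound to each class of Lemma 6. The function $Y_{\omega,f}$ is subadditive, so Minkowski's inequality loses a factor of at most $(2L^7)^r$. Finally, $p^{r-1}=k^{-\gamma_r}$. ∎

#### 3.2.4 The network

*Proof of Theorem 3.* The first layer consists of the candidates. For each pair $(\omega,f)\in\Omega\times\Gamma$, create $k$ *relays*, one for each position, and $k^r$ *customers*. Add two kinds of edges.

- A candidate at position $s$ that hits $(\omega,f)$ has an edge of probability 1 to relay $s$ of that pair.
- Every relay has an edge of probability $1/(kN)$ to each customer of its own pair.

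Every node is a target and needs $r$ exposures. The network has $O_k(2^\ell)$ nodes.

Suppose that all seeds are candidates, and put $Y=Y_{\omega,f}(S)$. Exactly $Y$ relays of the pair $(\omega,f)$ adopt. Each of its customers has activation probability $1-(1-\frac1{kN})^Y$, which lies between $Y/(2kN)$ and $Y/(kN)$. By Lemma 1, its customers together contribute between $(Y/(6r))^r$ and $(eY/r)^r$ to the objective.

A seed that is not a candidate affects only the $k+k^r$ nodes of one pair. So if $|S|\le k$ and $S'$ is the set of candidates in $S$, then
$$C^{-1}|\Omega|\,\mathrm{val}(S')\le\rho^N_V(S)\le C|\Omega|\,\mathrm{val}(S')+O_k(1). \tag{5}$$

Suppose that an algorithm as in the theorem exists. Run it on this network, and compute $\mathrm{val}(S')$ exactly for its output. Accept if this value exceeds the bound in Lemma 9. A NO instance is then never accepted, given (P1) and (P2).

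In a YES instance, Lemma 5 and (5) show that a successful run has
$$\mathrm{val}(S')\ge C^{-1}L^{8r}d^rk^{-\gamma_r}-O_k(1/|\Omega|).$$
For sufficiently large $k$, and then sufficiently large $m$, this exceeds the bound in Lemma 9. A constant number of repetitions brings the error below $1/3$. If (P1) fails, we stop and reject.

The total running time is $O_k(2^{c\ell})$, where $c$ is independent of $k$ and $\alpha$. Since $\ell=\lceil4\alpha m\rceil$, choosing $\alpha<\delta/(4c)$ contradicts randomized Gap-ETH. ∎

The functions $Y_{\omega,f}$ are coverage functions. Lemmas 5 and 9 therefore also show that, under randomized Gap-ETH, the norm in Theorem 1 cannot be approximated within $k^{(1-1/r)^r}/(\log k)^8$ in time $T(k)$ times a polynomial in the input size.

## 4 Conclusion and Future Work

We have studied cumulative activation before passing to the limit of infinitely many cascades. For a fixed number $r\ge2$ of required exposures, reweighted greedy achieves the ratio $O(k^{r(1-1/r)^r})$. Under randomized Gap-ETH, no polynomial-time algorithm improves the exponent.

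Three questions remain. First, the best ratio as a function of $n$ is open, as is a lower bound with the same exponent under ETH alone. Second, our algorithm makes about $n^{r-1}$ greedy runs, and we have not tested it on data. A running time whose exponent is independent of $r$ would be needed for large networks. Third, the hard networks are directed and carefully layered, and better ratios may be possible under structural assumptions.
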